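# STABILITY OF ROBUST-SL0 FROM ONE WEIGHTED CAUCHY–SCHWARZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Robust-SL0 estimates a sparse vector from noisy linear measurements by optimizing a smoothed $\ell^0$-norm. Eftekhari, Babaie-Zadeh, Jutten and Abrishami Moghaddam showed that, as the smoothing vanishes, the global optimizer obeys the error bound known for exact $\ell^0$ minimization. Their proof, like the later refinements of its main estimate, counts the large entries of the error and then bounds the large and small parts separately. We give a short, self-contained proof that needs neither step: the values of the smoothed penalty serve as weights in a single Cauchy–Schwarz inequality. The constant, the sparsity range and the class of smoothing functions are unchanged. For Gaussian smoothing, the same argument gives an explicit bound at every value of the smoothing parameter.

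**Index Terms**— Sparse representation, smoothed $\ell^0$-norm, mutual coherence, stable recovery

### 1. INTRODUCTION

Compressed sensing and overcomplete signal representation both lead to the following problem. A dictionary $\mathbf A\in\mathbb R^{n\times m}$ with $m>n$ is given, together with data $\mathbf x=\mathbf A\mathbf s_0+\mathbf n$, where $\|\mathbf n\|_2\le\epsilon$. The vector $\mathbf s_0$ has a small number $k=\|\mathbf s_0\|_0$ of nonzero entries and is to be estimated. Donoho, Elad and Temlyakov [2] studied the estimator $\mathcal P_{0,\epsilon}:\ \min_{\mathbf s}\|\mathbf s\|_0$ s.t. $\|\mathbf A\mathbf s-\mathbf x\|_2\le\epsilon$. They showed that its error is at most $2\epsilon/\sqrt{1-M(2k-1)}$ when $k<\frac12(1+M^{-1})$, where $M$ is the mutual coherence of $\mathbf A$. To avoid a combinatorial search, Mohimani et al. [3] introduced the smoothed $\ell^0$-norm (SL0). Eftekhari et al. [1] combined it with the noise constraint, under the name Robust-SL0. Their main theorem says that the bound of [2] is retained in the limit of vanishing smoothing.

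The proof in [1] adapts the method of [3] and uses five lemmas. It shows that at most $k$ entries of the estimate exceed a threshold, so that at most $2k$ entries of the error do. It then splits the error and the dictionary into two blocks, controls one block by a least singular value, and treats the other as a perturbation. Babaie-Zadeh et al. [4] developed such block estimates further, and Malek-Mohammadi et al. [5] gave the shortest derivation of them that we know. These estimates apply beyond the coherence range. However, obtaining the theorem of [1] from them still takes the counting argument, the block estimate and an eigenvalue bound.

In this paper, we replace that chain by a direct comparison of the $\ell^1$- and $\ell^2$-norms of the whole error vector. Such comparisons are familiar from the analysis of $\ell^1$ minimization [2, 6], and the weighted Cauchy–Schwarz bound on the $\ell^1$-norm is standard in reweighted least squares [7]. Our contribution is to take the smoothed penalty itself as the weight, a step we have not found in earlier analyses of SL0. Sections 2 and 3 fix the setting, Section 4 gives the proof, Section 5 treats a fixed amount of Gaussian smoothing, and Section 6 concludes.

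### 2. SMOOTHED $\ell^0$

SL0 replaces $\|\mathbf s\|_0$ by $m-F_\sigma(\mathbf s)$, where $F_\sigma(\mathbf s)=\sum_{i=1}^m f_\sigma(s_i)$ and $\sigma>0$. The functions allowed in [1] are those of [3, Theorem 1]. They have the following two properties, and we assume nothing else about them.

- **(F1)** $0\le f_\sigma\le1$ and $f_\sigma(0)=1$.
- **(F2)** For each $\delta>0$, all sufficiently small $\sigma$ satisfy

$$f_\sigma(t)\le\delta\quad\text{whenever }|t|>\delta. \tag{1}$$

The usual example is the Gaussian family $f_\sigma(t)=e^{-t^2/2\sigma^2}$.

### 3. ROBUST-SL0

Robust-SL0 is based on the problems

$$Q_{\epsilon,\sigma}:\quad \max_{\mathbf s}F_\sigma(\mathbf s)\quad\text{s.t.}\quad\|\mathbf A\mathbf s-\mathbf x\|_2\le\epsilon .$$

As in [1], the analysis concerns a global maximizer $\hat{\mathbf s}_{\epsilon,\sigma}$, rather than the iterations used to look for it. If there are several maximizers, any one may be chosen. The vector $\mathbf s_0$ is feasible and has $m-k$ zero entries. Hence optimality, (F1) and the triangle inequality give the usual starting point [1, 3]:

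$$F_\sigma(\hat{\mathbf s}_{\epsilon,\sigma})\ge m-k,\qquad \|\mathbf A(\hat{\mathbf s}_{\epsilon,\sigma}-\mathbf s_0)\|_2\le2\epsilon. \tag{2}$$

### 4. STABILITY PROPERTIES OF ROBUST-SL0

Throughout, the columns $\mathbf a_i$ of $\mathbf A$ have unit norm, and $M=\max_{i\ne j}|\mathbf a_i^T\mathbf a_j|$. Since $m>n$, we have $0<M\le1$. Two inequalities are needed. The first is used in the analysis of $\ell^1$ minimization in [2], and we include its one-line proof.

**Lemma 1:** Every $\mathbf v\in\mathbb R^m$ satisfies $(1+M)\|\mathbf v\|_2^2\le\|\mathbf A\mathbf v\|_2^2+M\|\mathbf v\|_1^2$.

*Proof:* $\|\mathbf A\mathbf v\|_2^2\ge\sum_i v_i^2-M\sum_{i\ne j}|v_i||v_j|=(1+M)\|\mathbf v\|_2^2-M\|\mathbf v\|_1^2$. ■

The second is a smoothed form of the inequality $\|\mathbf v\|_1^2\le2k\|\mathbf v\|_2^2$ for a difference of two $k$-sparse vectors.

**Lemma 2:** Let $\delta,\sigma>0$ satisfy (1). If $\|\mathbf s_0\|_0=k$ and $F_\sigma(\mathbf s)\ge m-k$, then $\mathbf v=\mathbf s-\mathbf s_0$ satisfies

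$$\|\mathbf v\|_1^2\le(2k+m\delta)\left(\|\mathbf v\|_2^2+m\delta\right).$$

*Proof:* Put $w_i=1$ on the support of $\mathbf s_0$. Off the support, where $v_i=s_i$, put $w_i=1-f_\sigma(s_i)+\delta\ge\delta$. Then

$$\sum_i w_i\le k+\big(m-F_\sigma(\mathbf s)\big)+m\delta\le2k+m\delta .$$

By (1), each index has either $w_i\ge1$ or $|v_i|\le\delta\le w_i$. In both cases $v_i^2\le w_i(v_i^2+\delta)$. The Cauchy–Schwarz inequality now gives

$$\|\mathbf v\|_1^2\le\Big(\sum_i\sqrt{w_i}\,\sqrt{v_i^2+\delta}\Big)^2\le(2k+m\delta)\left(\|\mathbf v\|_2^2+m\delta\right).\qquad■$$

**Theorem 1** ([1, Theorem 1]): Let $\|\mathbf A\mathbf s_0-\mathbf x\|_2\le\epsilon$ and $\|\mathbf s_0\|_0=k<\frac12(1+M^{-1})$. Then any choice of maximizers $\hat{\mathbf s}_{\epsilon,\sigma}$ of $Q_{\epsilon,\sigma}$ satisfies

$$\limsup_{\sigma\to0}\|\hat{\mathbf s}_{\epsilon,\sigma}-\mathbf s_0\|_2\le\frac{2\epsilon}{\sqrt{1-M(2k-1)}} .$$

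*Proof:* Write $\lambda=1-M(2k-1)>0$ and $\mathbf v=\hat{\mathbf s}_{\epsilon,\sigma}-\mathbf s_0$, and fix $0<\delta<\lambda/(Mm)$. For all sufficiently small $\sigma$, (1) holds, so (2) and the two lemmas give

$$(1+M)\|\mathbf v\|_2^2\le4\epsilon^2+M(2k+m\delta)\left(\|\mathbf v\|_2^2+m\delta\right).$$

Equivalently,

$$\|\mathbf v\|_2^2\le\frac{4\epsilon^2+Mm\delta\,(2k+m\delta)}{\lambda-Mm\delta}.$$

Take the upper limit as $\sigma\to0$, and then let $\delta\to0$. ■

**Remark 1.** The statement in [1] is written with "$\lim$" and with $k\le\frac12(1+M^{-1})$. Neither difference is a loss of strength. The argument in [1] bounds the upper limit and does not assert convergence. At $k=\frac12(1+M^{-1})$ the denominator vanishes, so the bound is vacuous for $\epsilon>0$. For $\epsilon=0$ it is undefined, and exact recovery can fail: with $\mathbf A=[1\ \ 1]$ and $M=k=1$, the vectors $[1,0]^T$ and $[0,1]^T$ produce the same data.

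**Remark 2.** Optimality was used only through (2). The conclusion therefore holds for any feasible points with $F_\sigma\ge m-k$, whether or not the maximum is attained. In particular, every feasible vector with at most $k$ nonzero entries qualifies for all $\sigma$. This recovers the bound of [2] for $\mathcal P_{0,\epsilon}$ and, at $\epsilon=0$, the uniqueness of the sparsest representation. These two facts are quoted as Lemma 4 in [1], whereas here they follow from the proof.

### 5. RESULTS FOR GAUSSIAN SMOOTHING

For the Gaussian family, which is the one implemented in [1], neither $\delta$ nor a limit is needed.

**Theorem 2:** Under the hypotheses of Theorem 1, let $f_\sigma(t)=e^{-t^2/2\sigma^2}$. Then, for every $\sigma>0$,

$$\|\hat{\mathbf s}_{\epsilon,\sigma}-\mathbf s_0\|_2\le\frac{2\sqrt{\epsilon^2+kMm\sigma^2}}{\sqrt{1-M(2k-1)}} . \tag{3}$$

*Proof:* Let $\mathbf v=\hat{\mathbf s}_{\epsilon,\sigma}-\mathbf s_0$. Put $w_i=1$ on the support of $\mathbf s_0$ and $w_i=1-f_\sigma(v_i)$ elsewhere. By (2), $\sum_i w_i\le2k$. For $y\ge0$, the inequality $e^y\ge1+y$ gives $y\le(1-e^{-y})(y+1)$. Taking $y=v_i^2/2\sigma^2$ shows that $v_i^2\le w_i(v_i^2+2\sigma^2)$ off the support, and on the support this is immediate. Cauchy–Schwarz gives $\|\mathbf v\|_1^2\le2k(\|\mathbf v\|_2^2+2m\sigma^2)$. Lemma 1 and (2) then yield

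$$\big(1-M(2k-1)\big)\|\mathbf v\|_2^2\le4\epsilon^2+4kMm\sigma^2.\qquad■$$

**Remark 3.** Since $kM<(1+M)/2\le1$, smoothing enters (3) as additional noise of energy at most $m\sigma^2$. With $\lambda=1-M(2k-1)$, the bound (3) exceeds its limiting value by at most $2\sigma\sqrt{m/\lambda}$, and also by at most $m\sigma^2/(\epsilon\sqrt\lambda)$ when $\epsilon>0$. For comparison, Lemma 2 of [1], used with the threshold $\sigma\sqrt{2\ln m}$ of [3], gives an excess of $(1+\lambda^{-1/2})\,m\sigma\sqrt{2\ln m}$.

### 6. CONCLUSIONS

The stability theorem for Robust-SL0 follows from expanding $\|\mathbf A\mathbf v\|_2^2$ and applying Cauchy–Schwarz once. Optimality bounds the sum of the penalty values, and that sum is all the weighted inequality requires. No count of large entries, block decomposition or eigenvalue estimate is involved. For Gaussian smoothing, the argument also bounds the error of the global maximizer at every $\sigma>0$.

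### 7. REFERENCES

[1] A. Eftekhari, M. Babaie-Zadeh, C. Jutten, and H. Abrishami Moghaddam, "Robust-SL0 for stable sparse representation in noisy settings," in *Proc. ICASSP*, 2009, pp. 3433–3436.

[2] D. L. Donoho, M. Elad, and V. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Info. Theory*, vol. 52, no. 1, pp. 6–18, 2006.

[3] H. Mohimani, M. Babaie-Zadeh, and C. Jutten, "A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm," *IEEE Trans. Signal Proc.*, vol. 57, no. 1, pp. 289–301, 2009.

[4] M. Babaie-Zadeh, C. Jutten, and H. Mohimani, "On the error of estimating the sparsest solution of underdetermined linear systems," *IEEE Trans. Info. Theory*, vol. 57, no. 12, pp. 7840–7855, 2011.

[5] M. Malek-Mohammadi, C. R. Rojas, M. Jansson, and M. Babaie-Zadeh, "Upper bounds on the error of sparse vector and low-rank matrix recovery," arXiv:1504.03195, 2015.

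[6] G. Tang and A. Nehorai, "Performance analysis of sparse recovery based on constrained minimal singular values," arXiv:1004.4222, 2010.

[7] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski, "Optimization with sparsity-inducing penalties," *Foundations and Trends in Machine Learning*, vol. 4, no. 1, pp. 1–106, 2012.
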